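# Statistical Depth for Convolved Functional Data with Application to Deconvolution in Neuroimaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth has been proposed as a way to deconvolve Positron Emission Tomography (PET) curves. We ask whether a robust depth can do this exactly, that is, be unchanged when all the curves are convolved with the same unknown input. For curves in $L^q[0,1]$, $1\le q<\infty$, we construct a translation invariant depth that is unchanged by every input starting at time zero. It is weakly continuous, uniformly in the curve, at every distribution under which two independent curves almost surely differ on each initial interval. If such a distribution is also centrally symmetric, the depth is a decreasing function of a distance to the center. We then show that the usual constructions cannot achieve this. A translation invariant depth that removes the input is constant at any distribution where it is weakly continuous and has closed convex regions. A translation equivariant center that commutes with convolution is unbounded on every weak neighbourhood of every distribution. On a grid of $p$ equally spaced times, such a center of $n$ curves can resist $k$ outliers, uniformly over bounded clean data, if and only if $n>k(p+1)$.

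## 1 Introduction

A statistical depth ranks the members of a data set from the center outwards, and much of its meaning lies in the transformations that leave the ranking unchanged. For multivariate data these are the affine maps (Zuo and Serfling, 2000). For functional data, Nieto-Reyes and Battey (2016) take the maps that multiply all distances by a constant. Their list of properties led to the metric depth (Nieto-Reyes and Battey, 2021) and to its fast version, the random depth of Nieto-Reyes and Aston (2022).

The last paper puts depth to a new use. In PET, the curve recorded at a voxel is modelled as a convolution $g*H$. The impulse response $H$ describes the tissue, while the input $g$ is common to all voxels and changes from scan to scan. Nieto-Reyes and Aston replace each curve by its depth, regard the result as a deconvolution, and compare it across scans. They support this empirically, through agreement with a compartmental analysis and through test-retest data.

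The aim of this paper is to decide whether a depth can deconvolve exactly. That requires the depth of $g*H$ among the recorded curves to equal the depth of $H$ among the impulse responses, whatever the input. The random depth with the $L^1$ distance does not have this property. Consider the deviations $\mathbf 1_{[0,1/2]}$ and $2\cdot\mathbf 1_{[1/2,1]}$ from a center. After a short bolus their norms are close to $1/2$ and $1$. After a constant infusion the norms are $3/8$ and $1/4$, so the order is reversed. The obvious repair is to deconvolve every curve by a reference curve, but this is an ill-posed operation.

We show that an exact and robust solution nevertheless exists. The proposed *filter depth* has no regularization parameter. It is weakly continuous at every distribution under which two independent curves differ on each initial interval. If the distribution is also centrally symmetric, the depth measures a distance to the center without computing that center.

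We also show that the unusual features of this construction are forced. A nonconstant, weakly continuous, translation invariant depth that removes the input cannot have closed convex regions. Nor can it be built around a robust center that commutes with translations and convolutions, because no such center exists. For a fixed sample size, the only uniformly continuous center that commutes with these operations is the mean.

Earlier work on PET uses a measured input (Cunningham and Jones, 1993; Jiang, Aston and Wang, 2016) or eliminates it through a reference region and a kinetic model (Lammertsma and Hume, 1996). The cancellation of a common input between two outputs is also the basis of blind channel identification (Xu et al., 1995). We know of no earlier treatment of convolution invariance for depth.

Our construction borrows two ideas. A supremum of trimmed means over directions is familiar from robust mean estimation (Lugosi and Mendelson, 2021). An infimum over approximate identities was used by Boehme (1976) and Burzyk (1983) to topologize Mikusiński's operators.

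The closest impossibility results concern the full affine group. No affine equivariant center on $\mathbb R^p$, $p\ge2$, is weakly continuous at all distributions (Dudley, 2006). For at most $p+1$ points in general position, such a center is the mean (Tyler, 2010). Those arguments use arbitrary linear maps, whereas convolutions form a commutative family, of dimension only $p$ on a grid. Moreover, for curves the failure we find occurs at every distribution. See Davies and Gather (2005) for the general relation between groups and breakdown.

Section 2 fixes the notation. Section 3 defines the filter depth and proves its properties. Section 4 contains the impossibility results for convex regions and for centers. Section 5 treats compartmental models and curves observed on a grid, and Section 6 concludes.

## 2 Notation and background on functional depth

Fix $q\in[1,\infty)$. Let $\mathfrak F$ be the real space $L^q[0,1]$, with norm $\|\cdot\|$, and let $B^*$ be the unit ball of its dual. We write $\mathcal P$ for the Borel probability measures on $\mathfrak F$ and $\rho$ for the Prohorov metric. The curves $X,X_1,X_2$ are independent with distribution $P$. By Strassen's theorem (Dudley, 2002, Section 11.6), if $\rho(P,Q)<\eta$, there is a pair $X\sim P$, $Y\sim Q$ with $\Pr(\|X-Y\|>\eta)\le\eta$.

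Convolution is causal and is truncated at time one:
$$(g*x)(t)=\int_0^t g(t-s)x(s)\,ds,\qquad t\in[0,1].$$
Under this product the finite signed measures on $[0,1)$, which include $L^1=L^1[0,1]$, form a commutative Banach algebra with the total variation norm $\|\cdot\|_1$. The point mass $\delta_h$ acts as a delay by $h$, and $\delta=\delta_0$ is the unit. Let $e$ be the constant function $1$, so that $\|e\|=\|e\|_1=1$. We repeatedly use
$$\|\mu*x\|\le\|\mu\|_1\|x\|,\qquad \|x\|_1\le\|x\|,\qquad \|e*\mu\|\le\|\mu\|_1 .$$
The distributions of $\mu*X$ and $X+b$ are denoted by $\mu*P$ and $P+b$.

A function in $L^1$ is *prompt* if there is no $t>0$ such that it vanishes almost everywhere on $[0,t]$. An *input* is a nonnegative prompt function. Titchmarsh's theorem (1926) implies that if $g$ is prompt, $x\in L^1$ and $g*x=0$ on $[0,t]$, then $x=0$ on $[0,t]$. It follows that
$$g*L^1\ \text{ is dense in } L^1\ \text{ for every prompt } g. \tag{2.1}$$
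Indeed, if $f\in L^\infty$ annihilates $g*L^1$, then $g*f(1-\cdot)=0$, and so $f=0$.

**Definition 2.1 (Input-free depth).** A mapping $D:\mathfrak F\times\mathcal P\to\mathbb R$ is *input-free* if
$$D(g*x,g*P)=D(x,P)$$
for all $x$, all $P$ and all inputs $g$. It is *translation invariant* if $D(x+b,P+b)=D(x,P)$ for all $x$, $b$ and $P$.

We refer to four of the properties of Nieto-Reyes and Battey (2016), in the following form, for a given $P$ and a metric $d$.

- **P-2.** If $P$ is symmetric about $\theta$, then $\theta$ maximizes $D(\cdot,P)$. We use central symmetry, meaning that $X-\theta$ and $\theta-X$ have the same distribution.
- **P-3.** If $z$ is the only maximizer, then $D(x,P)<D(y,P)<D(z,P)$ whenever $y\notin\{x,z\}$ and $\max\{d(y,z),d(y,x)\}<d(x,z)$.
- **P-4.** $D(\cdot,P)$ is upper semi-continuous.
- **P-6.** For each $x$, the map $Q\mapsto D(x,Q)$ is weakly continuous at $P$.

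Joint continuity in $(x,P)$ cannot be required everywhere. Letting the input tend to zero shows that an input-free depth is constant if it is jointly continuous at the zero curve and its point mass. We work with the following class.

**Definition 2.2 (Regular distribution).** $P$ is *regular* if $X_1-X_2$ is prompt almost surely.

Gaussian distributions with full support are regular. So is the distribution of a continuous impulse response whose value at zero has no atoms. By Titchmarsh's theorem, $g*P$ is regular for every regular $P$ and every input $g$.

## 3 Methodology

### 3.1 Definition of filter depth

The idea is to use one curve $v$ as a ruler. We look for a filter that turns $v$ into something close to a unit impulse and, at the same time, makes $x$ look central. Both requirements are measured after one integration, which turns the unit impulse into $e$.

For a real random variable $Z$ with quantile function $F_Z^{-1}$, let
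$$\tau(Z):=2\int_{1/4}^{3/4}F_Z^{-1}(s)\,ds$$
be its interquartile mean. It satisfies $\tau(\alpha Z+\beta)=\alpha\tau(Z)+\beta$ for all real $\alpha,\beta$. For a filter $a\in L^1$, put
$$S_a(x,P):=\sup_{f\in B^*}\tau\bigl(\langle f,e*a*(x-X)\rangle\bigr),\qquad M_a(v):=\|e*a*v-e\|.$$
Since $B^*=-B^*$, the first supremum is unchanged if $\tau$ is replaced by $|\tau|$. The filters admissible for the ruler $v$ form the convex set
$$\mathcal A(v):=\{a\in L^1:\|a*v\|_1\le1\}.$$

**Definition 3.1 (Filter depth).** Let
$$R(x,P;v):=\inf_{a\in\mathcal A(v)}\bigl\{S_a(x,P)^2+M_a(v)^2\bigr\}^{1/2}.$$
The *filter depth* of $x$ with respect to $P$ is
$$D_F(x,P):=1-\mathbb E\,R(x,P;V),\qquad V:=X_1-X_2 .$$

The filter $a=0$ shows that $0\le R\le1$. By scaling, the infimum may be restricted to $\|a*v\|_1<1$, which is an open condition on $v$. Hence $R$ is upper semi-continuous in $v$, and the expectation is defined. The same remarks apply to
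$$\omega_v(\epsilon):=\inf_{c\in\mathcal A(v)}\bigl\{M_c(v)+\epsilon\|c\|_1\bigr\},\qquad\epsilon\ge0,$$
which measures how hard it is to deconvolve by $v$.

### 3.2 Theoretical properties

Let $r_P$ be a number with $\Pr(\|X\|>r_P)\le1/8$. For $X\sim P$ and $Y\sim Q$, write
$$\Delta(P,Q):=\sup_{f\in B^*}\bigl|\tau(\langle f,X\rangle)-\tau(\langle f,Y\rangle)\bigr|.$$

**Lemma 3.2.** *For $a,\phi\in L^1$ and $\lambda\in\mathbb R$, the following hold.*

(a) *$S_{\phi*a}\le\|\phi\|_1S_a$ and $S_{\lambda a}=|\lambda|S_a$.*

(b) *$|S_a(x,P)-S_a(y,Q)|\le\|a\|_1\{\|x-y\|+\Delta(P,Q)\}$.*

(c) *$S_a(x,P)\le\|a\|_1(\|x\|+r_P)$ and $S_a(x+u,P)\ge\|e*a*u\|-S_a(x,P)$.*

(d) *The map $a\mapsto S_a(x,P)$ is continuous on $L^1$.*

(e) *If $\rho(P,Q)<\eta\le1/8$, then $\Delta(P,Q)\le(1+4r_P)\eta$.*

*Proof.* The adjoint of convolution by $\phi$ maps $B^*$ into $\|\phi\|_1B^*$, which gives (a). Let $T$ be convolution by $e*a$, an operator of norm at most $\|a\|_1$. Then
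$$\tau(\langle f,T(x-X)\rangle)=\langle T^*f,x\rangle-\tau(\langle T^*f,X\rangle).$$
This gives (b) and the second part of (c). If $\Pr(|Z|>r)\le1/8$, then $|F_Z^{-1}|\le r$ on $[1/4,7/8]$, which gives the first part of (c).

Suppose in addition that $\Pr(|Z-Z'|>\epsilon)\le\eta\le1/8$. Then $F_{Z'}^{-1}(s)\le F_Z^{-1}(s+\eta)+\epsilon$ for $s\in[1/4,3/4]$. Integrating, and repeating the argument for $-Z$ and $-Z'$, we obtain
$$|\tau(Z)-\tau(Z')|\le\epsilon+4r\eta. \tag{3.1}$$
With Strassen's theorem this proves (e).

For (d), fix $\eta\in(0,1/8]$ and choose $s$ with $\Pr(\|x-X\|>s)\le\eta$. By (3.1),
$$|S_a-S_{a'}|\le s\|a-a'\|_1+4\eta\|a\|_1(\|x\|+r_P).$$
Let $a'\to a$ and then $\eta\to0$. ∎

**Theorem 3.3.** *The filter depth is input-free and translation invariant.*

*Proof.* A translation changes neither $x-X$ nor $V$. Let $g$ be an input. We have
$$S_a(g*x,g*P)=S_{a*g}(x,P),\qquad M_a(g*v)=M_{a*g}(v),$$
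and $a\in\mathcal A(g*v)$ if and only if $a*g\in\mathcal A(v)$. Thus $R(g*x,g*P;g*v)$ is the infimum defining $R(x,P;v)$, restricted to $\mathcal A(v)\cap(g*L^1)$.

The open set $\{a:\|a*v\|_1<1\}$ is dense in $\mathcal A(v)$. By (2.1), so is $\mathcal A(v)\cap(g*L^1)$. The objective is continuous in $a$ by Lemma 3.2(d), so the two infima agree. Finally, the ruler of $g*P$ has the distribution of $g*V$. ∎

The filters in Definition 3.1 can have arbitrarily large norm, so stability is not evident. The next lemma shows that, at a small cost, they can all be replaced by filters of bounded norm.

**Lemma 3.4.** *Let $a,c\in\mathcal A(v)$ and $b:=c*v*a$. Then $b\in\mathcal A(v)$ and*
$$\|b\|_1\le\|c\|_1,\qquad S_b\le S_a,\qquad M_b(v)\le M_a(v)+M_c(v).$$
*If $v$ is prompt, then $\inf_{c\in\mathcal A(v)}M_c(v)=0$, and so $\omega_v(\epsilon)\to0$ as $\epsilon\to0$.*

*Proof.* Both $\phi=c*v$ and $\psi=a*v$ have $L^1$ norm at most one. The first assertions follow from $b*v=\phi*\psi$, from $b=c*\psi=\phi*a$, from Lemma 3.2(a), and from
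$$e*\phi*\psi-e=\phi*(e*\psi-e)+(e*\phi-e).$$

For the last assertion, let $\phi_\eta=\eta^{-1}\mathbf 1_{[0,\eta]}$ with $0<\eta<1$, so that $\|e*\phi_\eta-e\|\le\eta^{1/q}$. By (2.1) there is $c$ with $\|c*v-(1-\eta)\phi_\eta\|_1\le\eta$. Then $c\in\mathcal A(v)$ and $M_c(v)\le2\eta+\eta^{1/q}$. ∎

**Theorem 3.5.** *If $\rho(P,Q)<\eta\le1/8$, then for all $x,y\in\mathfrak F$,*
$$|D_F(x,P)-D_F(y,Q)|\le2\eta+\mathbb E\,\omega_V\bigl(4\|x-y\|+(12+16r_P)\eta\bigr),$$
*where $V$ is the ruler of $P$.*

*Proof.* Fix two rulers $v,w$ and put $\epsilon=\|x-y\|+\Delta(P,Q)+\|v-w\|$. We first transfer a filter from $v$ to $w$. If $b\in\mathcal A(v)$ and $\|b\|_1\le\gamma$, let $b'=\lambda b$ with $\lambda=(1+\gamma\|v-w\|)^{-1}$. Then $b'\in\mathcal A(w)$ and
$$M_{b'}(w)\le M_b(w)+1-\lambda\le M_b(v)+2\gamma\|v-w\|. \tag{3.2}$$

Given $a,c\in\mathcal A(v)$, apply this to $b=c*v*a$ with $\gamma=\|c\|_1$. Lemmas 3.2 and 3.4 give
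$$S_{b'}(y,Q)\le S_a(x,P)+\gamma\{\|x-y\|+\Delta(P,Q)\},$$
$$M_{b'}(w)\le M_a(v)+M_c(v)+2\gamma\|v-w\|.$$
Taking infima over $a$ and $c$ yields
$$R(y,Q;w)\le R(x,P;v)+\omega_v(2\epsilon).$$
By symmetry, $R(x,P;v)\le R(y,Q;w)+\omega_w(2\epsilon)$. Applying (3.2) to $b=c$ shows that $\omega_w(2\epsilon)\le\omega_v(4\epsilon)$. Therefore
$$|R(x,P;v)-R(y,Q;w)|\le\omega_v(4\epsilon).$$

Two independent Strassen pairs provide rulers $V$ of $P$ and $W$ of $Q$ with $\Pr(\|V-W\|>2\eta)\le2\eta$. Outside this event, Lemma 3.2(e) gives $\epsilon\le\|x-y\|+(3+4r_P)\eta$. On it we use $0\le R\le1$. ∎

Since $0\le\omega_V\le1$, Lemma 3.4 and dominated convergence give the following.

**Corollary 3.6.** *Let $P$ be regular. Then $D_F(\cdot,P)$ is uniformly continuous, and*
$$\sup_{x\in\mathfrak F}|D_F(x,Q)-D_F(x,P)|\to0\quad\text{as }Q\to P\text{ weakly}.$$
*In particular, P-4 and P-6 hold at $P$, and the sample depth converges almost surely, uniformly on $\mathfrak F$. No moment condition is needed.*

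To describe the shape of the depth, define
$$N_v(u):=\inf_{a\in\mathcal A(v)}\bigl\{\|e*a*u\|^2+M_a(v)^2\bigr\}^{1/2},\qquad d_P(x,y):=\mathbb E\,N_V(x-y).$$

**Theorem 3.7.** *Let $P$ be regular.*

(i) *$D_F(x,P)>0$ for every $x$, and $D_F(x+tu,P)\to0$ as $|t|\to\infty$ for every prompt $u\in\mathfrak F$.*

(ii) *$d_P$ is a metric on $\mathfrak F$, and $d_{g*P}(g*x,g*y)=d_P(x,y)$ for every input $g$.*

(iii) *If $P$ is centrally symmetric about $\theta$, then*
$$D_F(x,P)=1-d_P(x,\theta).$$
*Thus P-2 holds, with $\theta$ as the only maximizer, and P-3 holds for the metric $d_P$. Moreover, $t\mapsto D_F(\theta+tu,P)$ is strictly decreasing on $[0,\infty)$ for every $u\ne0$.*

*Proof.* It suffices to argue for a fixed prompt ruler $v$ and then take expectations.

(i) Choose $c\in\mathcal A(v)$ with $M_c(v)\le1/2$. For small $\lambda>0$, the filter $\lambda c$ gives
$$R(x,P;v)^2\le\lambda^2S_c(x,P)^2+(1-\lambda/2)^2<1.$$

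For $|t|\ge1$, let $a_t$ attain $R(x+tu,P;v)$ to within $1/|t|$. Fix any $c\in\mathcal A(v)$ and put $b_t=c*v*a_t$. Then $\|b_t\|_1\le\|c\|_1$ and $S_{b_t}(x+tu,P)\le2$. By Lemma 3.2(c),
$$|t|\,\|e*b_t*u\|\le2+\|c\|_1(\|x\|+r_P),$$
so $e*b_t*u\to0$. For every $k\in L^1$,
$$\|e*b_t*v\|\le\|k\|_1\|e*b_t*u\|+\|c\|_1\|v-k*u\|_1 .$$
Applying (2.1) to $u$, we get $e*b_t*v\to0$, and hence $M_{b_t}(v)\to1$. Lemma 3.4 now gives $\liminf M_{a_t}(v)\ge1-M_c(v)$. As $M_c(v)$ can be made arbitrarily small, $R(x+tu,P;v)\to1$.

(ii) Clearly $N_v(-u)=N_v(u)$, and $N_v(0)=0$ by Lemma 3.4. If $a_1,a_2\in\mathcal A(v)$, then $b=a_1*v*a_2\in\mathcal A(v)$ satisfies
$$\|e*b*(u_1+u_2)\|\le\|e*a_1*u_1\|+\|e*a_2*u_2\|,\qquad M_b(v)\le M_{a_1}(v)+M_{a_2}(v).$$
Minkowski's inequality gives $N_v(u_1+u_2)\le N_v(u_1)+N_v(u_2)$.

If $N_v(u)=0$, there are filters $a_j$ with $e*a_j*u\to0$ and $e*a_j*v\to e$. Then
$$e*u=\lim_j\,(e*a_j*v)*u=\lim_j\,(e*a_j*u)*v=0,$$
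so $u=0$. Invariance follows from the proof of Theorem 3.3, because $N_v(u)$ equals $R(u,P_0;v)$ when $P_0$ is the point mass at the zero curve.

(iii) By symmetry, $\tau(\langle f,e*a*(\theta-X)\rangle)=0$ for every $f$. Hence $S_a(x,P)=\|e*a*(x-\theta)\|$, which gives the formula, P-2 and P-3.

For $u\ne0$, the function $\psi(s)=N_v(\sqrt s\,u)^2$ is an infimum of nondecreasing affine functions of $s\ge0$. It is therefore concave and nondecreasing, and by (ii) it is positive for $s>0$. If it were not strictly increasing, it would equal a constant $\beta^2$, $\beta>0$, on some interval $[s_0,\infty)$.

Near minimizers for $s\to\infty$ would then give $a_j\in\mathcal A(v)$ with $\|e*a_j*u\|\to0$ and $\limsup M_{a_j}(v)\le\beta$. Take $c\in\mathcal A(v)$ with $M_c(v)\le\beta/2$. The filters $(1-\lambda)a_j+\lambda c$ show that
$$\psi(s_0)\le s_0\lambda^2\|e*c*u\|^2+\beta^2(1-\lambda/2)^2 .$$
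The right side is smaller than $\beta^2$ for small $\lambda>0$, a contradiction. ∎

## 4 Comparison with existing constructions of functional depth

Many depths have convex regions, and the metric and random depths are built around a center. This section shows that neither route leads to a robust input-free depth.

By a *center* we mean a map $\theta$ from empirical distributions to $\mathfrak F$ with $\theta(Q+b)=\theta(Q)+b$. It may be defined for one sample size or for all. It is *input-equivariant* if $\theta(g*Q)=g*\theta(Q)$ for every input $g$.

One might hope to escape the results below by allowing only realistic inputs. The following lemma shows that even small uncertainty about one input is enough for them to hold. Let $\mathbb G$ be the set of finite signed measures $\mu$ on $[0,1)$ with $\mu\{0\}>0$.

**Lemma 4.1.** *$\mathbb G$ is a group under convolution. If the identity defining an input-free depth, or an input-equivariant center, holds for all inputs in an $L^1$-neighbourhood of some input $g_0$, then it holds for all $\mu\in\mathbb G$.*

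*Proof.* Write $\mu=c(\delta+k)$, where $c>0$ and $k\{0\}=0$. For large $\lambda$, the equivalent algebra norm $\int\exp(-\lambda t)\,d|k|(t)$ is less than one. The logarithmic series therefore converges, and $\mu=\exp(\ell)$ in the convolution algebra, for some signed measure $\ell$. In particular $\mu$ is invertible, and its inverse has mass $1/c$ at zero.

Put $\nu_\pm=\exp(\ell^\pm/j)$, where $\ell=\ell^+-\ell^-$. These measures satisfy $\nu_\pm\ge\delta$ and tend to $\delta$ in total variation as $j\to\infty$. For large $j$, the functions $g_0*\nu_\pm$ are thus inputs in the given neighbourhood. For $\nu=\nu_\pm$ we obtain
$$D(\nu*x,\nu*P)=D(g_0*\nu*x,\,g_0*\nu*P)=D(x,P).$$
For a center we obtain $g_0*\theta(\nu*Q)=g_0*\nu*\theta(Q)$, and $g_0$ cancels by Titchmarsh's theorem. The elements of $\mathbb G$ for which the identity holds form a subgroup, and $\mu=\nu_+^{*j}*(\nu_-^{-1})^{*j}$. ∎

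### 4.1 Depths with convex regions

**Theorem 4.2.** *Let $D$ be input-free and translation invariant, and let P-6 hold at $P$. Then the convex hull of every nonempty set $\{x:D(x,P)>\alpha\}$ is dense in $\mathfrak F$.*

*Proof.* After a translation we may assume that $D(e,P)>\alpha$. By the Hahn–Banach theorem, it suffices to show that every nonzero $f$ in the dual of $\mathfrak F$ is unbounded above on the set.

For $h,\epsilon>0$ and $|\beta|\le1$, consider
$$\mu=\delta_{2h}-2\beta\epsilon\,\delta_h+\epsilon^2\delta\in\mathbb G .$$
As $h,\epsilon\to0$, we have $\mu*y\to y$ for every $y\in\mathfrak F$, uniformly in $\beta$. Hence $\mu*P\to P$ weakly. By Lemma 4.1 and P-6, there is $h_0>0$ such that
$$D(\mu^{-1}*e,P)=D(e,\mu*P)>\alpha\qquad\text{for all }h,\epsilon\le h_0,\ |\beta|\le1 .$$

Let $U_j$ be the Chebyshev polynomials of the second kind, with generating function $(1-2\beta w+w^2)^{-1}=\sum_jU_j(\beta)w^j$. Writing $\varphi(t)=\int_t^1f$, we get
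$$\langle f,\mu^{-1}*e\rangle=\sum_{0\le j<1/h}U_j(\beta)\,\epsilon^{-j-2}\varphi(jh).$$
The function $\varphi$ is continuous and is not identically zero. We can therefore fix $h\le h_0$ so that $\varphi(jh)\ne0$ for some $1\le j<1/h$. Let $J$ be the largest such index. Since $U_J$ has a simple zero in $(-1,1)$, we can fix $\beta$ with $U_J(\beta)\varphi(Jh)>0$. The sum then tends to $+\infty$ as $\epsilon\to0$. ∎

**Corollary 4.3.** *In the setting of Theorem 4.2, the following hold.*

(i) *If the regions $\{x:D(x,P)\ge\alpha\}$ are closed and convex, then $D(\cdot,P)$ is constant.*

(ii) *If $q=2$ and $D(\cdot,P)$ has a unique maximizer, then P-3 fails for the norm distance.*

*Proof.* In (i), the region is all of $\mathfrak F$ whenever $\alpha<D(x,P)$ for some $x$. So $D(y,P)\ge D(x,P)$ for all $x,y$.

In (ii), let $z$ be the maximizer and take $y\ne z$. By the theorem, some $x$ with $D(x,P)>D(y,P)$ satisfies $\langle x-z,y-z\rangle>\|y-z\|^2$. Then both $\|y-z\|$ and $\|y-x\|$ are smaller than $\|x-z\|$, contrary to P-3. ∎

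Part (i) covers every continuous decreasing function of $\|x-\theta(P)\|_P$, where $\|\cdot\|_P$ is a continuous seminorm. Both the seminorm and the point $\theta(P)$ may depend on $P$ in any way. Thus the metric in Theorem 3.7 could not have been replaced by such a seminorm.

The finite duration of the scan is essential here. For integrable curves on $[0,\infty)$, convolution multiplies $\int_0^\infty x$ by a positive constant. The univariate Tukey depth of this integral is then input-free and has convex regions.

### 4.2 Depths built around a center

The pointwise median is a Lipschitz function of the sample. No such alternative to the mean commutes with convolution.

**Theorem 4.4.** *Let $\theta$ be an input-equivariant center for samples of size $n$. If $\theta$ is uniformly continuous on $\mathfrak F^n$, then it is the sample mean.*

*Proof.* Let $\Phi(\mathbf x)=\theta(\mathbf x)-\bar x$, and give $\mathfrak F^n$ the maximum norm. By Lemma 4.1, $\Phi$ commutes with $\mathbb G$. In particular it is positively homogeneous, so $\Phi(\mathbf 0)=0$. Homogeneity and uniform continuity make it Lipschitz, with some constant $C$. For $\mu\in\mathbb G$,
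$$\Phi(\mathbf x+\mu*\mathbf b)-\Phi(\mathbf x)=\mu*r,\qquad r=\Phi(\mu^{-1}*\mathbf x+\mathbf b)-\Phi(\mu^{-1}*\mathbf x), \tag{4.1}$$
and $\|r\|\le C\|\mathbf b\|$.

Let $t_0\in[0,1]$ be the largest $t$ such that all values of $\Phi$ vanish on $[0,t]$, and suppose that $t_0<1$. Put $h=(1-t_0)/2$ and $z=\delta_h$. Then $z*z$ annihilates all values of $\Phi$, and hence every $r$ in (4.1).

Fix $\mathbf a,\mathbf b\in\mathfrak F^n$ and let $\mathbf w=\epsilon\mathbf a+z*\mathbf b$, with $\epsilon>0$. For $\lambda=1,2,3$,
$$\mathbf w=\epsilon(\mathbf a-\lambda\mathbf b)+(\lambda\epsilon\delta+z)*\mathbf b .$$
By (4.1),
$$\Phi(\mathbf w)-\epsilon\,\Phi(\mathbf a-\lambda\mathbf b)=(\lambda\epsilon\delta+z)*r_\lambda,\qquad\|r_\lambda\|\le C\|\mathbf b\|.$$
Convolving with $\epsilon^{-1}(\lambda\epsilon\delta-z)$ gives
$$\lambda\Phi(\mathbf w)-\epsilon^{-1}z*\Phi(\mathbf w)+z*\Phi(\mathbf a-\lambda\mathbf b)=\lambda\epsilon\,\Phi(\mathbf a-\lambda\mathbf b)+\lambda^2\epsilon\,r_\lambda .$$
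The second difference in $\lambda$ removes the first two terms. Letting $\epsilon\to0$, we find
$$z*\{\Phi(\mathbf a-\mathbf b)-2\Phi(\mathbf a-2\mathbf b)+\Phi(\mathbf a-3\mathbf b)\}=0 .$$

So the continuous map $z*\Phi$ satisfies Jensen's equation and vanishes at $\mathbf 0$, and is therefore linear. Averaging over permutations of the sample gives $z*\Phi(\mathbf x)=z*\Phi(\bar x,\dots,\bar x)$, which is zero by translation invariance. Hence all values of $\Phi$ vanish on $[0,1-h]$. Since $1-h>t_0$, this is a contradiction. ∎

We now drop every continuity assumption. The obstruction is a single configuration of $m$ points that $m$ different deconvolutions make look like a tight cluster with one outlier.

Identify the ring $\mathbb R[z]/(z^p)$ with the polynomials of degree less than $p$, and let $|\cdot|$ be the largest absolute value of a coefficient. For $m\ge2$ and $K,\epsilon>0$, put
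$$\mu_i=z+i\epsilon,\qquad y_j=K\prod_{l\ne j}\mu_l,\qquad i,j=1,\dots,m.$$
Each $\mu_i$ is invertible in the ring, and
$$\mu_i^{-1}y_j=K\prod_{l\ne i,j}\mu_l\longrightarrow Kz^{m-2}\quad\text{as }\epsilon\to0,\qquad j\ne i. \tag{4.2}$$

**Lemma 4.5.** *Let $p\ge m-1$, $C>0$ and $K=3m^mC$. For all sufficiently small $\epsilon$, no $\vartheta\in\mathbb R[z]/(z^p)$ satisfies*
$$|\mu_i^{-1}\vartheta-Kz^{m-2}|\le C\qquad\text{for all }i=1,\dots,m.$$

*Proof.* Suppose that $\vartheta$ does. Let $\vartheta_i$ be the polynomial of degree less than $p$ representing $\mu_i^{-1}\vartheta$. Form $F_i=(z+i\epsilon)\vartheta_i$ in $\mathbb R[z]$, without truncation. The $F_i$ have degree at most $p$ and agree modulo $z^p$. Since $|\vartheta_1-\vartheta_i|\le2C$, we have $F_1-F_i=s_iz^p$ with $|s_i|\le2C$. As $F_i(-i\epsilon)=0$, it follows that $F_1(-i\epsilon)=s_i(-i\epsilon)^p$.

The divided difference of $F_1$ at the nodes $-\epsilon,\dots,-m\epsilon$ is therefore
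$$\sum_{i=1}^m\frac{s_i(-i\epsilon)^p}{\epsilon^{m-1}\prod_{l\ne i}(l-i)}.$$
When $m\epsilon\le1$, its absolute value is at most $2Cm^m$, because $p\ge m-1$.

On the other hand, the divided difference of $z^j$ at these nodes is $0$ for $j<m-1$, is $1$ for $j=m-1$, and is $O(\epsilon)$ for $j>m-1$. The coefficients of $F_1$ are at most $2(K+C)$ in absolute value, and that of $z^{m-1}$ is at least $K-C-O(\epsilon)$. Hence
$$K\le C+2Cm^m+O(\epsilon),$$
with a constant depending only on $m$, $p$ and $C$. This is false for small $\epsilon$. ∎

**Theorem 4.6.** *Let $\theta$ be an input-equivariant center defined for all sample sizes. For every $P\in\mathcal P$ and every weak neighbourhood $\mathcal U$ of $P$,*
$$\sup\{\|\theta(Q)\|:Q\in\mathcal U\text{ empirical}\}=\infty .$$
*In particular, no input-equivariant location functional on $\mathcal P$ that commutes with translations is weakly continuous at any distribution.*

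*Proof.* Empirical distributions are dense in $\mathcal P$. We may thus assume that $P$ is the empirical distribution of $x_1,\dots,x_n$ and that $\mathcal U$ is the Prohorov ball of radius $\eta\in(0,1)$ about it. Suppose that $\|\theta\|\le C$ on the empirical distributions in $\mathcal U$.

Fix an integer $m>2/\eta$. Next fix $p\ge m$ so large that, with $h=1/p$,
$$\|\delta_{(m-1)h}*x_s-x_s\|<\eta/4\qquad\text{for all }s.$$
Let $\mathbb R[z]/(z^p)$ act on $\mathfrak F$ through $z=\delta_h$, so that each $\mu_i$ belongs to $\mathbb G$. The map
$$\Lambda x=\sum_{k=0}^{p-1}z^k\int_{kh}^{(k+1)h}x$$
commutes with this action and satisfies $|\Lambda x|\le\|x\|$. It sends $\chi=h^{-1}\mathbf 1_{[0,h)}$ to $1$.

Take $K=3m^mC$ and $b=Kz^{m-2}*\chi$. Let $Q$ be the empirical distribution of the $mn$ curves
$$w_{js}=y_j*\chi+\mu_1*\cdots*\mu_m*x_s,\qquad 1\le j\le m,\quad 1\le s\le n.$$
By (4.2), for $j\ne i$,
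$$\mu_i^{-1}*w_{js}-b\longrightarrow\delta_{(m-1)h}*x_s\quad\text{as }\epsilon\to0 .$$
The curves with $j=i$ carry mass $1/m<\eta/2$. So for small $\epsilon$, all $m$ distributions $\mu_i^{-1}*Q-b$ lie in $\mathcal U$.

By Lemma 4.1 and translation equivariance, $\|\mu_i^{-1}*\theta(Q)-b\|\le C$ for every $i$. Then $\vartheta=\Lambda\theta(Q)$ contradicts Lemma 4.5. ∎

Theorem 4.6 applies to centers chosen by means of the filter depth too. What survives is stability in the metric $d_P$. Let $P$ be regular and centrally symmetric about $\theta$. By Theorem 3.7(iii), any curve $\hat\theta$ that maximizes $D_F(\cdot,Q)$ to within $\epsilon$ satisfies
$$d_P(\hat\theta,\theta)\le\epsilon+2\sup_x|D_F(x,Q)-D_F(x,P)|.$$
The supremum tends to zero as $Q\to P$, by Corollary 3.6.

## 5 Applications to neuroimaging

### 5.1 Application to deconvolution under compartmental models

In the simplest model the depth can be computed explicitly. Let the impulse response be $\xi\exp(-\beta t)$, with a common efflux rate $\beta>0$ and an atomless random uptake $\xi$. Then $X=\xi v_0$, where $v_0=g*\exp(-\beta\,\cdot)$. Let $\xi_1,\xi_2$ be independent copies of $\xi$.

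For $x=\lambda v_0$ and $V=(\xi_1-\xi_2)v_0$, we have $S_a(x,P)=\gamma s$, where
$$\gamma=\frac{|\lambda-\tau(\xi)|}{|\xi_1-\xi_2|},\qquad s=\|e*a*V\|.$$
Also $M_a(V)\ge|1-s|$. The minimum of $\gamma^2s^2+(1-s)^2$ is $\gamma^2/(1+\gamma^2)$. It is approached by the filters $c/(1+\gamma^2)$ with $c\in\mathcal A(V)$ and $M_c(V)\to0$. Thus, for every input,
$$D_F(\lambda v_0,P)=1-\mathbb E\,\frac{|\lambda-\tau(\xi)|}{\{(\lambda-\tau(\xi))^2+(\xi_1-\xi_2)^2\}^{1/2}} .$$
This is a univariate depth of the uptake or, equivalently, of the volume of distribution $\lambda/\beta$.

In PET the zero curve has a physical meaning, so one may give up translation invariance and take the ruler $V=X$. Call the resulting depth $D_F^0$. Apart from translation invariance, the results of Section 3 hold for it with the same proofs, where regularity now means that $X$ is prompt almost surely. This version has a polynomial modulus of stability under general compartmental models.

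**Proposition 5.1.** *Let $P$ be the distribution of $X=g*H$. Suppose that $H(t)=\sum_j\alpha_j\exp(-\beta_jt)$ is a random finite sum with*
$$\alpha_j\ge0,\qquad 0\le\beta_j\le B,\qquad\sum_j\alpha_j\ge\kappa>0,$$
*where $B$ and $\kappa$ are constants. Suppose also that the input is $g=e^{*s}*\nu$ for an integer $s\ge1$ and some $\nu\in\mathbb G$, as is the case for $g(t)=t^{s-1}\exp(-bt)$. Then there is a constant $C$ such that, for all $x,y\in\mathfrak F$ and $Q\in\mathcal P$,*
$$|D_F^0(x,P)-D_F^0(y,Q)|\le C\{\|x-y\|+\rho(P,Q)\}^{1/(1+q(s+1))}.$$

*Proof.* We have $H=H(0)\,e*(\delta+k)$, where $k=H'/H(0)$ satisfies $|k|\le B$. Since $\|k^{*j}\|_1\le B^j/j!$, the measure $\sigma=H(0)^{-1}(\delta+k)^{-1}$ has $\|\sigma\|_1\le\exp(B)/\kappa$.

Let $\phi$ be a smooth probability density with compact support in $(0,1)$, and let $\phi_\eta=\eta^{-1}\phi(\cdot/\eta)$ for $0<\eta\le1$. The filter
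$$c=\sigma*\nu^{-1}*\phi_\eta^{(s+1)}$$
satisfies $c*X=\phi_\eta$. Hence $c\in\mathcal A(X)$, $M_c(X)\le\eta^{1/q}$ and $\|c\|_1\le C_1\eta^{-s-1}$, with $C_1$ nonrandom.

For $0<\epsilon\le1$, the choice $\eta=\epsilon^{q/(1+q(s+1))}$ gives
$$\omega_X(\epsilon)\le(1+C_1)\,\epsilon^{1/(1+q(s+1))}.$$
Theorem 3.5 completes the proof, since the claim is trivial when $\|x-y\|+\rho(P,Q)$ is bounded away from zero. ∎

Consider two scans with the same impulse responses and different inputs of this form. Without noise they have identical depth images. Under small noise and a small fraction of arbitrary voxels, the proposition bounds the discrepancy at the uncorrupted voxels. Neither input is measured or estimated.

### 5.2 Application to the selection of a representative curve

In practice a scan has finitely many frames. For $p$ equally spaced frames, curves lie in $\mathbb R^p$ and
$$(g*x)_t=\sum_{s=0}^tg_{t-s}x_s,\qquad t=0,\dots,p-1.$$
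This is multiplication in $\mathbb R[z]/(z^p)$. An input is now a nonnegative vector with $g_0>0$.

We say that a center of $n$ curves *resists $k$ outliers* if it is bounded on the set of samples having at least $n-k$ curves in the unit ball. The bound is uniform over the clean curves, so this asks more than the usual breakdown point at one fixed sample. The pointwise median resists every $k<n/2$.

**Theorem 5.2.** *Let $1\le k<n$. On $\mathbb R^p$, an input-equivariant center that resists $k$ outliers exists if and only if $n>k(p+1)$.*

*Proof.* Sufficiency is the classical centerpoint argument (Rado, 1946). If $n>k(p+1)$, any $p+1$ subsamples of size $n-k$ have an index in common. By Helly's theorem, the convex hulls of all subsamples of that size have a nonempty intersection. Its centroid, taken in its affine hull, is affine equivariant. It lies in the unit ball whenever $n-k$ of the curves do.

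Conversely, let $n\le k(p+1)$ and suppose that $\theta$ resists $k$ outliers, with $|\theta|\le C$ on the samples in question. Take $m=p+1$ and $K=3m^mC$. Split the indices into $m$ groups of size at most $k$, some possibly empty. Let $\mathbf y$ be the sample whose curves in group $j$ all equal $y_j$.

By (4.2), for small $\epsilon$ and every $i$, the sample $\mu_i^{-1}\mathbf y-Kz^{m-2}$ has all its curves outside group $i$ in the unit ball. Each $\mu_i$ is an input, so equivariance gives
$$|\mu_i^{-1}\theta(\mathbf y)-Kz^{m-2}|\le C\qquad\text{for all }i.$$
This contradicts Lemma 4.5. ∎

With 32 equally spaced frames, the fraction of outliers that can be resisted is therefore below $1/33$. The centerpoint that attains the bound is equivariant under all affine maps, so nothing is gained by asking only for convolutions.

Commutativity alone does not explain this. For circular convolution, one can take the planar spatial median of each Fourier coefficient, using the midpoint when it is not unique. This center is equivariant and resists every $k<n/2$. The obstruction comes from causality on a finite window.

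## 6 Conclusion

A functional depth can remove an unknown input exactly and remain robust. The filter depth is input-free at all distributions and uniformly stable at regular ones. At regular, centrally symmetric distributions it is a decreasing function of an input-free distance to the center. Convex regions and a center that is robust in norm must both be given up. On an equally spaced grid, the second loss is quantified exactly by the fraction $1/(p+1)$.

Several matters are left open. We prove monotonicity along rays only under central symmetry. We do not claim the distance invariance P-1 or the receptivity property P-5 of Nieto-Reyes and Battey (2016), nor that the exponent in Proposition 5.1 is optimal. The minimization over filters is not in general convex, and we have neither developed an algorithm for it nor tested the depth on scans.

## References

Boehme, T. K. (1976). The Mikusiński operators as a topological space. *Amer. J. Math.* 98, 55–66.

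Burzyk, J. (1983). On convergence in the Mikusiński operational calculus. *Studia Math.* 75, 313–333.

Cunningham, V. J. and Jones, T. (1993). Spectral analysis of dynamic PET studies. *J. Cereb. Blood Flow Metab.* 13, 15–23.

Davies, P. L. and Gather, U. (2005). Breakdown and groups. *Ann. Statist.* 33, 977–1035.

Dudley, R. M. (2002). *Real Analysis and Probability*. Cambridge University Press.

Dudley, R. M. (2006). Some facts about functionals of location and scatter. arXiv:math/0612709.

Jiang, C.-R., Aston, J. A. D. and Wang, J.-L. (2016). A functional approach to deconvolve dynamic neuroimaging data. *J. Amer. Statist. Assoc.* 111, 1–13.

Lammertsma, A. A. and Hume, S. P. (1996). Simplified reference tissue model for PET receptor studies. *NeuroImage* 4, 153–158.

Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.* 49, 393–410.

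Nieto-Reyes, A. and Aston, J. A. D. (2022). Statistical depth for big functional data with application to neuroimaging. arXiv:2206.13897.

Nieto-Reyes, A. and Battey, H. (2016). A topologically valid definition of depth for functional data. *Statist. Sci.* 31, 61–79.

Nieto-Reyes, A. and Battey, H. (2021). A topologically valid construction of depth for functional data. *J. Multivariate Anal.* 184, 104738.

Rado, R. (1946). A theorem on general measure. *J. London Math. Soc.* 21, 291–300.

Titchmarsh, E. C. (1926). The zeros of certain integral functions. *Proc. London Math. Soc.* (2) 25, 283–302.

Tyler, D. E. (2010). A note on multivariate location and scatter statistics for sparse data sets. *Statist. Probab. Lett.* 80, 1409–1413.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* 43, 2982–2993.

Zuo, Y. and Serfling, R. (2000). General notions of statistical depth function. *Ann. Statist.* 28, 461–482.
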